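# Learning Halfspaces with Malicious Noise under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans, Long and Servedio learned origin-centered halfspaces with malicious noise under isotropic log-concave distributions, and asked what can be done for arbitrary distributions. We give subexponential-time algorithms that learn every halfspace, whatever its weights and threshold, under every distribution on $b$-bit points in $n$ dimensions. The Boolean cube is the case $b=1$. The algorithms reach error $\epsilon$:

– at noise rate $\Omega(\epsilon/\log^2(nb))$, in time $2^{\tilde O(\sqrt{nb})}\,\mathrm{poly}(1/\epsilon)$;

– at noise rate $(1-\gamma)\epsilon/(1+\epsilon)$, in time $2^{O((nb)^{1/2+\gamma})}\,\mathrm{poly}(1/\epsilon)$, for any fixed $\gamma>0$.

The rate $\epsilon/(1+\epsilon)$ is the information-theoretic limit for deterministic hypotheses. The second algorithm also achieves error $(1+\gamma)\mathrm{opt}+\epsilon$ under adversarial label noise. The analysis splits an arbitrary distribution into pieces on which the non-Gaussian part of every linear form has a short description.

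## 1 Introduction

A *halfspace* is a function $f(x)=\mathrm{sign}(w\cdot x-\theta)$. With correct labels, linear programming learns halfspaces under any distribution. With adversarially corrupted examples, the known efficient algorithms either restrict the distribution or tolerate a noise rate that falls almost linearly with the dimension.

**Malicious Noise.** In Valiant's model [21], each example is replaced with probability $\eta$ by a labeled point of an adversary's choice. Kearns and Li [15] showed that a deterministic hypothesis of error $\epsilon$ cannot be guaranteed when $\eta>\epsilon/(1+\epsilon)$. (Randomized hypotheses can do better [5].) Their generic reduction learns halfspaces under any distribution in time exponential in roughly $n\eta/\epsilon$.

Klivans, Long and Servedio [16] gave polynomial-time algorithms for origin-centered halfspaces. These tolerate rate $\Omega(\epsilon^2/\log(n/\epsilon))$ under the uniform distribution, and $\epsilon^3$ up to logarithmic factors under isotropic log-concave distributions. Awasthi, Balcan and Long [3] improved both rates to $\Omega(\epsilon)$. Later work treats general halfspaces under the Gaussian [9], under the uniform distribution on the cube [8], and, for label noise, under log-concave distributions [22]. In this paper we remove the distributional assumption, as the closing question of [16] asks.

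### 1.1 Main Results

Let $X_{n,b}=\{x\in\mathbf Z^n:|x_i|\le2^b\}$.

**Theorem 1.** *There is a $2^{\tilde O(\sqrt{nb})}\,\mathrm{poly}(1/\epsilon)$-time algorithm that learns halfspaces to accuracy $1-\epsilon$ under any distribution on $X_{n,b}$, with malicious noise at rate $\Omega(\epsilon/\log^2(nb))$.*

At this noise rate, the exponent in the reduction of [15] is $n$ up to logarithmic factors. A further idea takes us up to the information-theoretic limit.

**Theorem 2.** *For every fixed $\gamma>0$ there is a $2^{O((nb)^{1/2+\gamma})}\,\mathrm{poly}(1/\epsilon)$-time algorithm that learns halfspaces to accuracy $1-\epsilon$ under any distribution on $X_{n,b}$, with malicious noise at any rate $\eta\le(1-\gamma)\epsilon/(1+\epsilon)$.*

The same algorithm handles adversarial label noise.

**Theorem 3.** *For every fixed $\gamma>0$ there is an algorithm with the running time of Theorem 2 that, given examples from any distribution on $X_{n,b}\times\{-1,1\}$, achieves error $(1+\gamma)\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ is the least error of a halfspace.*

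Two recent papers are closest to ours. Alman, Patel and Servedio [1] learn functions of a constant number of halfspaces under arbitrary distributions in time $2^{\tilde O(\sqrt n)}$, without noise. The preprint [23] gives subexponential-time agnostic learners on the cube, using expansions into phases. We have seen only an excerpt of [23] and make no quantitative comparison with it.

By rounding, Theorems 1 and 2 extend to distributions on $\mathbf R^n$ under which the target has normalized margin at least $2^{-b}$ outside a set of mass a small multiple of $\eta$. Here $b$ grows by $O(\log n)$, and the exceptional set is counted as noise. This covers the setting of [16] with $b=O(\log(n/\epsilon))$.

Our running times are not polynomial. For arbitrary distributions and $\eta=\Omega(\epsilon)$, polynomial time is impossible under an assumption about refuting random XOR formulas [7]. One can first run the algorithm of [3] and test its output on fresh examples. The combined algorithm has our guarantees, and it still stops in polynomial time in the setting of [3, 16].

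### 1.2 Techniques

**Splitting the Distribution.** The weak learner of [16] removes outliers and then averages. Averaging fails when almost all the variance of $w\cdot x$ comes from a few points, since the adversary can corrupt those points. We first split the data into *stable* pieces, on which quadratic forms have limited variance. Naming the piece of a point takes $\tilde O(\sqrt{nb})$ bits of information. The proof uses a determinant potential, as in the outlier removal of Dunagan and Vempala [10]. Low-information decompositions of measures appear in Eldan's work [12].

**Short Lists for Heavy Tails.** On a stable piece we construct a short list with the following property: every linear form has a small fourth moment once some list member is subtracted. The heavier the tail to be removed, the shorter the list. So the cost of setting aside points with large $|w\cdot x|$ is proportional to their mass, however many scales the weights have. The construction combines Maurey's sampling argument [19] with repeated passage to top singular spaces. Enumeration was used for fourth moments in [4].

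**Tilting.** Fourth moments do not give anti-concentration, which Theorem 2 needs. We reweight the data by $e^{\tau w\cdot x}$, look for a nonzero third cumulant, and then undo the reweighting. Either this reveals information about $w\cdot x$, or $w\cdot x$ is nearly Gaussian. The reweighting uses a Gaussian vector correlated with both $w$ and $x$, as in Rothvoss's proof [18] of Lovett's rank bound [17], and as in [1]. It is a shifted form of Eldan's stochastic localization [11]. Third moments were linked to Gaussian behavior of inner products in [13].

**Organization.** Appendix A gives definitions and conventions. Section 2 proves Theorem 1, and Section 3 builds on it to prove Theorem 2. Theorem 3 is proved in Appendix C. Longer proofs of lemmas are in Appendices B–E.

## 2 Arbitrary distributions and malicious noise

We append a coordinate equal to $1$ to each point. So we may write $f=\mathrm{sign}(t)$, where $t=w\cdot x$ never vanishes on the domain. Put
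$$R=nb\log^2(nb),\qquad \lambda=R^{-1/2}.$$
By increasing $b$ we may assume that $R$ exceeds any given constant. The notations $\tilde O$ and $o$ refer to $R\to\infty$. We use an integer parameter $\ell\le\lceil\log_2R\rceil$ and a constant $\delta\in(0,1/10]$.

### 2.1 The Algorithm: Guessing a Dialogue

The weak learner receives a distribution $\mu$ on $m$ labeled points. Imagine that $(x,y)\sim\mu$ is hidden, and that a teacher who knows $x$ and $w$ sends a sequence of messages.

A partial transcript is a *node*. Its *state* $\nu$ is obtained by multiplying $\mu$ by one factor per message and normalizing. The learner computes the format of the next message from $\mu$ and the transcript. Each message also has a *default law*, which depends on neither $x$ nor $w$. For now there are two kinds of messages.

– An *answer* is a bit that equals $1$ with a specified probability $p(x)$. Its factor is $p(x)$ or $1-p(x)$. Its default is a fair coin unless we say otherwise.

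– A *hint* is a member of a specified list, chosen using $w$ and the transcript but not $x$. Its factor is $1$, and its default is uniform.

With these messages, the state is the posterior law of $(x,y)$.

The *price* of a message is an upper bound on the KL divergence of its law, given $x$, from its default. The price of a hint is the *log-size* of its list, that is, the natural logarithm of its length. The *cost* of a dialogue is its expected total price.

Each leaf has a list of *basic functions*, bounded by $1$ on the support of its state. The weak learner $A_{\rm w}$ has a parameter $u$. It repeats the following steps and returns the best hypothesis found.

1. Generate a transcript from the default laws, discarding it if the state has no mass. Let $\beta=d\nu/d\mu$ at the leaf.
2. For each basic function $\phi$, compute the advantage of $\pm\phi\,\beta e^{-u}\mathbf 1[\beta\le e^u]$ under $\mu$.

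**Lemma 1.** *Let $K\ge1$. Suppose a dialogue has cost at most $K$, can be simulated in time $\mathrm{poly}(m,e^K)$, and has at most $e^K$ basic functions per leaf. Suppose that with probability at least $\alpha$ it reaches a leaf such that:*

– *the state is the posterior; and*

– *some combination $O$ of basic functions, with absolute coefficient sum at most $e^K$, has $\mathbf E_\nu O^2\le1$ and $\mathbf E_\nu[yO]\ge\alpha$.*

*Then with probability at least $1/2$, $A_{\rm w}$ finds advantage $e^{-O(K/\alpha^3)}$ in time $\mathrm{poly}(m)e^{O(K/\alpha^3)}$.*

*Proof.* Let $P$ and $P_0$ be the true and default laws of the transcript. The chain rule gives
$$\mathrm{KL}(P\|P_0)+\mathbf E\,\mathrm{KL}(\text{posterior}\|\mu)\le K.$$
So the leaves in the hypothesis that also have $\mathrm{KL}(\nu\|\mu)\le2K/\alpha$ have $P$-probability at least $\alpha/2$. By data processing, they have $P_0$-probability at least $e^{-2(K+1)/\alpha}$.

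At such a leaf, the negative part of $\ln\beta$ has $\nu$-expectation at most $1$. Hence $\nu(\beta>e^u)\le(2K/\alpha+1)/u\le\alpha^2/4$ for a suitable $u=O(K/\alpha^3)$. By Cauchy–Schwarz, $\mathbf E_\mu[yO\beta\mathbf 1[\beta\le e^u]]\ge\alpha/2$. Now expand $O$ in basic functions. □

### 2.2 Properties of stable states

Given a state $\nu$, we work in the span $V$ of its support, in coordinates where $\mathbf E_\nu xx^T=I$. Then $|u|^2=\mathbf E(u\cdot x)^2$. We write $\|u\|_4^4=\mathbf E(u\cdot x)^4$. Consider the conditions

(S1) $|x|^2\le2R$ on the support of $\nu$;

(S2) $\mathrm{Var}(x^TBx)\le\|B\|_F^2/\lambda$ for every symmetric $B$.

Condition (S2) implies
$$\|u\|_4^4\le2|u|^4/\lambda,\qquad \|\mathbf E[h\,xx^T]\|_F^2\le\mathbf E[h^2]/\lambda\quad\text{whenever }\mathbf Eh=0.\tag{1}$$
The first bound is the case $B=uu^T$. The second follows by pairing with $B$ and applying Cauchy–Schwarz.

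Our lists come from the following lemma. All lists below can be generated in time polynomial in $m$, $R$ and the stated bound on their length.

**Lemma 2.** *Let $T$ be a symmetric tensor on a space of dimension at most $R$, with $\|T\|_F\le R^{O(1)}$. Suppose $\|T(u,\cdot)\|_F\le a$ for all unit $u$, and let $\Delta\ge1/R$.*

*(a) If $T$ has order 3, there is a list of log-size $\tilde O(1+a^2/\Delta^2)$ that contains a vector within $\Delta$ of $T(u,u,\cdot)$ for every $|u|\le1$.*

*(b) If $T$ has order 4 and $c\ge1$, there is a list of log-size $\tilde O(1+a/\Delta+c^2/\Delta^2)$ that contains a vector within $\Delta$ of $T(u,u,u,\cdot)$ for every $|u|\le1$ with $\|T(u,u,\cdot,\cdot)\|_F\le c$.*

*Proof.* In Appendix D. □

Let $\kappa$ be the symmetric tensor with $\kappa(u,u,u,u)=\|u\|_4^4-3|u|^4$, and let $\kappa_W$ be its restriction to a subspace $W$.

We divide $V$ into blocks. Set $W_1=V$. Given $W_i$ of dimension $D_i>0$, diagonalize the quadratic form $u\mapsto\|\kappa_{W_i}(u,\cdot)\|_F^2$ on $W_i$. Let $W_{i+1}$ be spanned by its top $\lfloor D_iR^{-1/\ell}\rfloor$ eigenvectors, and let the block $V_i$ be spanned by the rest. Let $a_i^2$ be the largest eigenvalue on $V_i$. There are at most $\ell$ blocks. The form has trace $\|\kappa_{W_i}\|_F^2$, so
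$$a_i^2\le R^{1/\ell}\|\kappa_{W_i}\|_F^2/D_i.\tag{2}$$
Put $a(\nu)=\max_ia_i$. Below, $L$ is a sufficiently large fixed power of $\log R$.

**Lemma 3.** *Assume (S1) and (S2), and let $r\ge18\sqrt\ell$. There is a list of vectors of norm $O(\ell)$, of log-size at most*
$$L\left(1+\frac{a(\nu)+1/\lambda}{r^4}\right),$$
*such that every $|u|\le1$ has a list member $v$ with $\|u-v\|_4\le r$.*

*Proof.* In Appendix D. □

Let $A=CLR^{1/2+1/\ell}\log^4R$ for a large absolute constant $C$. If $a(\nu)$ exceeds $A$, we can find a direction with a very heavy tail.

**Lemma 4.** *Assume (S1), (S2) and $a(\nu)>A$. In time $\mathrm{poly}(m)e^{\tilde O(\sqrt R)}$ one can find a unit vector $u$ and a number $r$ such that $\nu((u\cdot x)^2\ge r)>e^{1-\lambda r}$.*

*Proof.* In Appendix E. □

We call $\nu$ *stable* if it satisfies (S1), (S2) and $a(\nu)\le A$.

### 2.3 Reaching a stable state

Let $K=A\log^{C}R$ for a large absolute constant $C$, and let $N=\lceil e^{3\sqrt R}\rceil$. Each top-level call of a procedure has a budget of $K$ in price and $N$ in messages.

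The procedure STABILIZE maintains a positive definite form $Q$ on $V$ with $Q\le4R$ on the support. Matrices below are written in the isotropic coordinates of the current state.

1. Ask whether $Q(x)>R$ or a budget has been exceeded. The default probability of "yes" is $1/N$. If the answer is yes, *quit*. Otherwise update the state and replace each eigenvalue $q$ of $Q$ by $\min(2q,1)$. Repeat this step until $Q=I$.
2. Suppose some $B$ with $\|B\|_F=1$ has $v=\mathrm{Var}(x^TBx)>1/\lambda$. Let $h(x)=\lambda(x^TBx-\mathrm{tr}B)/(4v)$. Request an answer $\xi=\pm1$ with mean $h(x)$, at price $h(x)^2$. Set $Q=I-\xi\lambda B/8$ and go to Step 1.
3. If $a(\nu)>A$, take $u,r$ from Lemma 4. Ask whether $(u\cdot x)^2\ge r$, using the $\nu$-probability $q$ of this event as the default. If the answer is yes, set $Q=I-uu^T/2$. In either case go to Step 1.
4. Return.

Step 1 ensures (S1), so a returned state is stable. By (S1), $|h|\le\lambda^2R=1$ in Step 2. All updates keep $Q\le4R$. The questions in Step 1 have total price $O(\log N)$.

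Let $d=\dim V$. Let $G$ be the least determinant of the $Q$-Gram matrix of a basis of $V$ chosen from the support. Define
$$\psi(x)=Q(x)+d\ln(4R)-\ln G.$$
The *gain* of a step is the expected decrease in $\psi$.

**Lemma 5.** *We always have $\psi(x)\ge Q(x)$, and shrinking the support does not increase $\psi$. All gains are nonnegative. The expected price of an answer in Step 2 or 3 is at most $4\lambda$ times its gain. Each such answer, and each non-final pass through Step 1, has gain at least $e^{-2\sqrt R}$.*

*Proof.* Hadamard's inequality gives $G\le(4R)^d$. Suppose the support shrinks and the new values are $d',G'$. Extending a minimizing basis by old support points gives $G\le G'(4R)^{d-d'}$. This proves the first sentence.

Replacing $Q$ by $Q'$ multiplies $G$ by $\det Q'/\det Q$. In Steps 2 and 3 we account for this replacement first, and shrink the support afterwards.

In Step 1, an eigenvalue $q$ contributes $q-\ln q$ to $\mathbf E\psi$. The update does not increase this quantity. On a non-final pass some $q<1/2$ is doubled, which gains at least $\ln2-1/2$.

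In Step 2, $\xi$ is unbiased and $\mathbf E[\xi\,x^TBx]=\lambda/4$. The gain is at least
$$\lambda^2/32+\tfrac12\ln\det(I-\lambda^2B^2/64)\ge\lambda^2/64.$$
The expected price is $\lambda^2/(16v)\le\lambda^3/16$.

In Step 3, $1/\lambda<r\le2R$ and $q>e^{1-\lambda r}$. The gain is at least $q(r/2-\ln2)\ge qr/4\ge e^{-2\sqrt R}$. The expected price is the binary entropy of $q$, which is at most $q\ln(e/q)\le q\lambda r$. □

### 2.4 What is removed

Write $\sigma^2=\mathbf E_\nu t^2$. Let $\Gamma=C\ell/\delta$ for a large absolute constant $C$. A stable state is *tame* if $\mathbf E[t^2\mathbf 1[|t|>\Gamma\sigma]]\le\sigma^2/2$. In a tame state,
$$\mathbf E|t|\ge\frac{\sigma}{2\Gamma},\qquad \nu(|t|\ge\sigma/2)\ge\frac1{4\Gamma^2}.\tag{3}$$

Suppose a stable state is not tame. Since $\sum_k1/(4k^2)<1/2$, there is a $k\ge1$ such that $s=2^{k-1}\Gamma\sigma$ satisfies
$$\mathbf E[t^2\mathbf 1[s<|t|\le2s]]\ge\sigma^2/(4k^2).$$
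By (S1), $k=O(\log R)$. The event $|t|>s$ has probability at least $p=\sigma^2/(16k^2s^2)$. By (1), $p\ge\lambda/(128k^4)$.

Define $r$ by $(4r\sigma/s)^4=\delta p/2$. Then $r$ is determined by $k$, and it satisfies $r\ge18\sqrt\ell$ and $r^{-4}=\tilde O(p)$.

The procedure CLEAN repeats the following steps.

1. Run STABILIZE, and quit if it quits.
2. Receive a hint that either declares the state tame or gives $k$. If the state is tame, return.
3. Receive a hint $v$ from Lemma 3 with $\|w/\sigma-v\|_4\le r$.
4. Ask whether $|v\cdot x|>\frac34\,2^{k-1}\Gamma$. If so, return, and call the resulting state *flagged*.

A top-level call starts from $Q(x)=\sum_ix_i^2/(n4^b)$ in the original integer coordinates.

**Lemma 6.** *From any state, CLEAN has cost $O(K)$ and quits with probability $o(1)$. In a flagged state, at least $1-\delta$ of the mass has $\mathrm{sign}(v\cdot x)=f(x)$ and $|t|\ge\Gamma\sigma/2$, where $\sigma$ refers to the preceding state.*

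*Proof.* By Markov's inequality, $|t-\sigma v\cdot x|>s/4$ has probability at most $\delta p/2$. So Step 4 flags mass at least $p/2$. A flagged point outside this exceptional event has the correct sign and has $|t|\ge s/2$. This proves the second sentence.

When the state is not tame, Steps 2–4 have price $\tilde O(1+Ap)=\tilde O(Ap)$. This is $\tilde O(A)$ times the mass flagged. The total flagged mass is at most $1$. So these steps have expected total price $\tilde O(A)$, and the expected number of iterations is $\tilde O(1/\lambda)$.

Linearly independent integer vectors have Euclidean Gram determinant at least $1$. Hence initially
$$\mathbf E\psi\le\Phi:=n+n\ln(4Rn4^b)=o(R).\tag{4}$$
The same bound holds at any stable state. Indeed, $Q$ is then the inverse of the second moment matrix, which is at most $n4^bI$ in the original coordinates.

Freeze $\psi$ when the procedure ends. By Lemma 5, the expected total gain is at most $\Phi$, and the probability of quitting with $Q(x)>R$ is at most $\Phi/R$. Thus the expected price is $4\lambda\Phi+\tilde O(A)=o(K)$. The expected number of messages is $O(Re^{2\sqrt R})=o(N)$. By Markov's inequality, a budget is exceeded with probability $o(1)$. □

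### 2.5 Proof of Theorem 1

We use the following form of smooth boosting.

**Lemma 7.** *Let $\gamma\le1/10$ and $\eta_0\le1/2$. Suppose a weak learner finds advantage $\rho$ whenever some halfspace has error at most $\eta_0$ under $\mu$. Suppose it runs in time $\mathrm{poly}(m,1/\rho)$ and outputs programs of size $\mathrm{poly}(1/\rho)$. Then in time $\mathrm{poly}(1/(\rho\gamma\eta_0\epsilon'))$ one can learn:*

– *to error $\frac{1+3\gamma}{2\eta_0}\cdot\frac{\eta}{1-\eta}+\epsilon'$ under malicious noise at rate $\eta\le1/2$;*

– *to error $\frac{1+3\gamma}{2\eta_0}\,\mathrm{opt}+\epsilon'$ under adversarial label noise.*

*Proof.* In Appendix C. □

Take $\ell=\lceil\log_2R\rceil$ and $\delta=1/10$, so that $K=\tilde O(\sqrt R)$. Let $\eta_0=1/(256\Gamma^2)$, and suppose $f$ has error at most $\eta_0$ under $\mu$.

The dialogue is a single call of CLEAN. With probability $3/4-o(1)$ it ends in a tame or flagged state in which $f$ has error at most $4\eta_0$.

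At a flagged leaf, the basic function $O=\mathrm{sign}(v\cdot x)$ has $\mathbf E_\nu[yO]\ge1/2$. At a tame leaf, the basic functions are the isotropic coordinates divided by $\sqrt{2R}$. There we take $O=t/\sigma$. By (3) and Cauchy–Schwarz,
$$\mathbf E_\nu[yO]\ge\frac1{2\Gamma}-2\sqrt{4\eta_0}=\frac1{4\Gamma}.$$

Lemma 1 gives advantage $2^{-\tilde O(\sqrt R)}$. The hypothesis is built from $O(N)$ explicit factors, so its program size is $2^{\tilde O(\sqrt R)}$, independently of $m$. Since $\eta_0=\Omega(1/\log^2(nb))$, Lemma 7 proves the theorem. □

## 3 The optimal malicious noise rate

In this section $\ell$ and $\delta$ are constants.

### 3.1 Tilting

Start from a tame state, and rescale $w$ so that $\sigma=1$. Fix the isotropic coordinates of this state. In them, $|w|=1$ and $|x|^2\le2R$. A *tilt by $\tau$* is the message
$$g\sim\mathcal N(\tau w+x/R,\ I/R).$$
Its default is $\mathcal N(0,I/R)$, and its factor is $\exp(g\cdot x-|x|^2/(2R))$. Neither involves $\tau$ or $w$.

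As a function of $x$, the density of $g$ is proportional to this factor times $e^{-\tau t}$. So after tilts with sum $\tau$,
$$\text{state}\ \propto\ e^{\tau t}\cdot\text{posterior}.\tag{5}$$
Let $J=\lceil\sqrt{2R}\rceil$. When $|\tau|\le1/J$, the divergence of a tilt is $R|\tau w+x/R|^2/2\le3$. We take $3$ as its price.

Put $C_1=20\Gamma$. For $\tau\in[-1,1]$, the procedure TILT$(\tau)$ is as follows. The constants $M$ and $\theta$ are fixed in Appendix B.

1. Repeat $J$ times: tilt by $\tau/J$, run CLEAN with the current $Q$, and receive a hint saying whether $\sigma>C_1$. Go to Step 4 if CLEAN quits or flags, or if $\sigma>C_1$.
2. Receive $v$ from Lemma 3 with $\|w/C_1-v\|_4\le18\sqrt\ell$. Learn $\lfloor C_1v\cdot x\rfloor$ through $O(\log R)$ answers. Run STABILIZE, and go to Step 4 if it quits.
3. Let $u$ satisfy $u\cdot x=t-\mathbf E_\nu t$. Let $T$ be $\mathbf E_\nu x^{\otimes3}$ restricted to the linear forms of mean zero. Receive a hint $z$ which, if $\|u\|_4\le M$, is within $\theta/(8M)$ of $T(u,u,\cdot)$. Learn $z\cdot x$ to within $1/R$ through $O(\log R)$ answers.
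4. For each tilt made in Step 1, tilt by $-\tau/J$.

By (1), Lemma 2(a) applies in Step 3 with $a^2=1/\lambda$. That hint therefore has price $\tilde O(\sqrt R)$.

All calls inside TILT share one budget. The price added after the last budget check that passes is $O(K)$. So TILT has cost $O(K)$. By (5), every final state is the posterior, including those on branches that quit.

For $\zeta>0$, partition the nonzero reals into the cells $\pm[(1+\zeta)^j,(1+\zeta)^{j+1})$, $j\in\mathbf Z$. The *energy* of a state is
$$\sum_{\text{cells }c}\nu(w\cdot x\in c)^2,$$
computed with the original, unscaled $w$. It lies in $[0,1]$. Posteriors form a martingale, so the expected increase in their energy is the expected sum of the squared changes in cell masses.

**Lemma 8.** *There are $\omega,\zeta>0$, depending only on $\delta$ and $\ell$, with the following property. If a tame state has $\nu(|t|\le\omega\sigma)\ge\delta$, then for some $\tau\in[-1,1]$, TILT$(\tau)$ increases the expected energy by at least $\zeta^6$.*

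*Proof.* In Appendix B. □

### 3.2 The Algorithm

The dialogue repeats the following steps at most $\lceil\zeta^{-6}/\delta\rceil$ times.

1. Run CLEAN afresh. Stop if it quits or flags.
2. Receive a hint saying whether $\nu(|t|\le\omega\sigma)<\delta$. If so, stop.
3. Run TILT$(\tau)$, where the teacher chooses $\tau$ by Lemma 8.

The cost is $O(K)$. Since the energy is at most $1$, the expected number of executions of Step 3 is at most $\zeta^{-6}$. So with probability at least $1-2\delta$, the dialogue stops in a flagged state or in Step 2. Call these leaves *good*.

At a flagged leaf take $O=\mathrm{sign}(v\cdot x)$ as before.

For the other good leaves, let $P_k(\cos\varphi)$ be the $k$th Fejér mean of $\mathrm{sign}(\cos\varphi)$. Then $P_k$ is a polynomial of degree at most $k$, with absolute coefficient sum $2^{O(k)}$. On $[-1,1]$ it satisfies $|P_k|\le1$ and $|P_k(s)-\mathrm{sign}(s)|=O(1/(k|s|))$. Take
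$$O=P_k\big(t/(\sigma\sqrt{2R})\big),\qquad k=O\big(\sqrt R/(\omega\delta)\big).$$
The basic functions are the monomials of degree at most $k$ in the isotropic coordinates divided by $\sqrt{2R}$. Their number, and the coefficient sum of $O$, are $e^{\tilde O(\sqrt R)}$.

At every good leaf, $|O|\le1$ and $\mathbf E_\nu|O-f|\le3\delta$.

*Proof of Theorem 2.* Assume $\gamma<1$. Put $\gamma'=\gamma/10$, $\delta=\gamma'/20$ and $\ell=\lceil2/\gamma\rceil$. Then $K=O((nb)^{1/2+\gamma})$.

Suppose $f$ has error at most $\eta_0=(1-\gamma')/2$ under $\mu$, so that $\mathbf E_\mu[yf]\ge\gamma'$. The good leaves contribute at least $\gamma'-5\delta=3\gamma'/4$ to $\mathbf E[yO]$. Hence with probability at least $\gamma'/2$, the leaf is good and has $\mathbf E_\nu[yO]\ge\gamma'/4$.

Lemma 1 gives advantage $e^{-O(K)}$, with programs of size $e^{O(K)}$. Lemma 7, applied with $\gamma'$, gives error at most $(1+5\gamma')\eta/(1-\eta)+\epsilon'$. Our assumption on $\eta$ gives $\eta/(1-\eta)\le(1-\gamma)\epsilon$. Taking $\epsilon'=\gamma\epsilon/2$ completes the proof. □

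## 4 Conclusion

Under any distribution on the cube, halfspaces can be learned up to the malicious noise limit of Kearns and Li, in time $2^{n^c}$ for any $c>1/2$. We do not know whether the exponent $1/2$ is optimal. We also leave open whether it can be achieved with no dependence on $b$, which enters our analysis only through the bound (4).

## A Definitions and Preliminaries

### A.1 Learning with Malicious Noise

On each call, independently with probability $1-\eta$, the oracle returns a *clean* example $(x,f(x))$ with $x\sim\mathcal D$. Otherwise it returns an arbitrary *dirty* example, which may depend on the history. The learner replaces any example outside the domain by a fixed example inside it. It must output, with probability at least $1/2$, a hypothesis $h$ with $\Pr_{\mathcal D}[h\ne f]\le\epsilon$. The hypothesis need not be a halfspace.

The *advantage* of a $[-1,1]$-valued function $\phi$ under $\mu$ is $\mathbf E_\mu[y\phi(x)]$.

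### A.2 Computation and programs

As in [16], we ignore round-off. Real arithmetic, exponentials, logarithms and Gaussian samples have unit cost, and eigendecompositions take polynomial time.

A *program of size $S$* has at most $S$ real parameters and uses at most $S$ arithmetic operations, exponentials and comparisons. For a fixed program with Boolean output, the class obtained by varying the parameters has VC dimension $\mathrm{poly}(S)$ [2, Theorem 8.14]. There are $S^{O(S)}$ such programs, so the union of these classes also has VC dimension $\mathrm{poly}(S)$.

Once a transcript is fixed, each factor and each price is an explicit function of linear and quadratic forms in $x$, and of earlier prices. To evaluate a weak hypothesis outside the sample, we extend these forms from $V$ to $\mathbf R^n$ arbitrarily and clip the output to $[-1,1]$.

## B Proof of Lemma 8

### B.1 Lemmas in support of Lemma 8

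The first lemma fixes $\theta\le\delta/32$ and $\omega\le1/4$.

**Lemma 9.** *There are $\theta,\omega>0$, depending only on $\delta$, with the following property. Suppose the logarithm $\Lambda$ of the moment generating function of a law satisfies $|\Lambda'(0)|\le2$, $\Lambda''(0)\in[\delta/16,2]$, and $|\Lambda''-\Lambda''(0)|\le\theta$ on $[-1,1]$. Then the law gives $[-\omega,\omega]$ mass less than $\delta$.*

*Proof.* Otherwise take counterexamples with $\theta,\omega\to0$. Along a subsequence, their moment generating functions converge on $[-1,1]$ to that of a nondegenerate Gaussian. Such convergence implies weak convergence [6]. The limit would then have an atom at $0$, which is impossible. □

Next we choose constants $M$, then $H$, then $1/\zeta$, each sufficiently large. Constants hidden in $O(\cdot)$ do not depend on $H$ or $\zeta$, unless marked $O_H$.

Let $P$ be the initial law of $t$, normalized so that $\mathbf Et^2=1$. Suppose that $P([-\omega,\omega])\ge\delta$ and, for a contradiction, that every TILT$(\tau)$ increases the expected energy by less than $\zeta^6$.

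Give an outcome at a node *weight* equal to its probability times $e^{\tau't}$, where $\tau'$ is the sum of the tilts so far. We consider only Steps 1–3, and freeze the weight of a branch when it leaves them. By (5), the state is the normalized weight. Answers and hints preserve weight.

**Lemma 10.** *Under any stopping rule, the total weight is $O(1)$, and the weight of $\{|t|>H\}$ is $O(1/H)$. The probability that the procedure quits and $|t|\le10$ is $o(1)$.*

*Proof.* Every tilt in Step 1 occurs at a stable state with $\sigma\le C_1$. Also $|t|\le J$, so $|e^{\tau t/J}-1|\le2|t|/J$. One tilt therefore multiplies the weight of a node by at most $1+2C_1/J$, and the total weight is at most $e^{2C_1}$.

Per unit of node weight, a tilt adds at most $2C_1^2/(JH)$ to the weight of $\{|t|>H\}$. That weight starts at no more than $1/H^2$, so it remains $O(1/H)$.

Now let $\psi'=\psi+\sqrt{2Rn}$. At a stable state, $\psi'-Q(x)$ is a nonnegative constant, and $\mathbf E[Q(x)|t|]\le\sigma\sqrt{2Rn}$. So a tilt multiplies the weighted sum of $\psi'$ by at most $1+4C_1/J$. By (4), the weighted sum of $\psi'$ and of all gains stays below
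$$e^{4C_1}(\Phi+\sqrt{2Rn})=o(R).$$

We can now repeat the accounting of Lemma 6 with weights. The flagged weight is $O(1)$, and each branch has $O(\sqrt R)$ tilts and calls. So the weight that quits with $Q(x)>R$ is $o(1)$, the weighted price is $o(K)$, and the weighted number of messages is $o(N)$. On $\{|t|\le10\}$, probability is at most $e^{10}$ times weight. Markov's inequality finishes the proof. □

Let $\chi$ equal $1$ on $[-H,H]$, equal $0$ outside $[-H-1,H+1]$, and be linear in between. Define
$$\Lambda(\tau)=\ln\int\chi e^{\tau t}\,dP,\qquad dP_\tau=\chi e^{\tau t-\Lambda(\tau)}\,dP.$$
A node with accumulated tilt $\tau'$ is *typical* if both of the following hold:

– $\nu(|t|>H)\le H^{-1/2}$;

– the first three moments of $t$ under the normalized measure $\chi\nu$ are within $1/H$ of those of $P_{\tau'}$.

**Lemma 11.** *Stop each branch at its first atypical node. The total weight of these nodes is $O(H^{-1/2})$.*

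*Proof.* Let $\pi$ be the posterior law of $t$. At most $\zeta^{-2}$ cells meet $\{\zeta\le|t|\le1/\zeta\}$. By the energy assumption, Doob's $L_2$ inequality and Cauchy–Schwarz, the sum over these cells of $\max_{\rm time}|\pi(c)-P(c)|$ has expectation at most $2\zeta^2$. In addition, $\pi(|t|>1/\zeta)$ is a martingale that starts at or below $\zeta^2$.

So, except with probability $3\zeta$, both $\sum_c|\pi(c)-P(c)|$ over these cells and $\pi(|t|>1/\zeta)$ stay at most $\zeta$. While they do, we have
$$\left|\int\chi\,t^je^{\tau't}\,d(\pi-P)\right|=O_H(\zeta)\qquad(0\le j\le3),$$
because the integrands are Lipschitz with bounded support. Also $\int\chi e^{\tau't}dP\ge\frac34e^{-2}$. By (5), the moment condition then holds for small $\zeta$.

Thus the first atypical nodes that violate the moment condition have probability at most $3\zeta$. By Lemma 10, their weight is at most $3\zeta e^H+O(1/H)$. By the same lemma, those that violate the tail condition have weight at most $H^{1/2}\cdot O(1/H)$. □

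### B.2 Proof of Lemma 8

The initial state is tame, so the second moment of $P_0$ lies in $[1/2,1.1]$. Also $P_0([-\omega,\omega])\ge\delta$. If the mean of $P_0$ is at most $1/2$ in absolute value, its variance is at least $1/4$. Otherwise its variance is at least $\delta(1/2-\omega)^2$. In either case $\Lambda''(0)\ge\delta/16$.

We prove the following implication for every $\tau\in[-1,1]$:
$$\text{if }|\Lambda''-\Lambda''(0)|\le\theta\text{ between }0\text{ and }\tau,\quad\text{then }|\Lambda'''(\tau)|\le\theta/2.\tag{6}$$
By continuity, (6) gives $|\Lambda''-\Lambda''(0)|\le\theta$ on all of $[-1,1]$. This contradicts Lemma 9 for $P_0$, and so proves Lemma 8.

Assume the hypothesis of (6), and consider TILT$(\tau)$.

**Many branches reach Step 3.** For $\tau'$ between $0$ and $\tau$, the variance of $P_{\tau'}$ is in $[\delta/32,1.2]$, and its mean is at most $2.3$ in absolute value. So at a typical node,
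$$\sigma^2\ge\delta/50,\qquad \nu(|t|\ge s)\le7/s^2+H^{-1/2}\quad\text{for all }s>0.\tag{7}$$
Comparing (7) with (3), a typical tame state has $\sigma\le C_1$. By Lemma 6, a flagged state that follows a typical state has mass at least $0.9$ on $|t|\ge\Gamma\sigma/2\ge10$. By (7), such a state is atypical.

So a branch whose nodes are all typical reaches Step 3 unless it quits. We have $P(|t|\le10)\ge0.99$. By Lemmas 10 and 11, with probability at least $0.9$ we have $|t|\le10$ and reach Step 3 through typical nodes only. The nodes so reached have weight at least $0.9e^{-10}$.

In Step 2, $t-\lfloor C_1v\cdot x\rfloor$ has fourth moment $O(1)$. Its weighted sum does not increase under the later messages, and $\lfloor C_1v\cdot x\rfloor$ is constant at each node that begins Step 3. The central fourth moment is at most $16$ times the fourth moment about any constant. By Markov's inequality, for large $M$ there is therefore a set $\mathcal S$ of nodes, of weight at least $e^{-10}/2$, that begin Step 3, are reached through typical nodes only, and have $\|u\|_4\le M$. By (7), $|\mathbf Et|=O(M)$ at these nodes.

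**Skewness would move the mean.** Suppose a typical node has accumulated tilt $\tau$ and $\mathbf Et^4=O(1)$. Then the region $|t|>H$ contributes $O(1/H)$ to each moment of order at most three. Hence
$$\text{its first three moments are within }O(1/H)\text{ of those of }P_\tau.\tag{8}$$

Now suppose $|\Lambda'''(\tau)|>\theta/2$. This quantity is the absolute value of the third central moment of $P_\tau$. By (8), every node of $\mathcal S$ has $|\mathbf E(u\cdot x)^3|\ge\theta/4$. Also $|T(u,u,\cdot)|\le\|u\|_4^2\le M^2$. So the hint $z$ satisfies $|z\cdot u|\ge\theta/8$ and $|z|\le M^2+1$.

Let $Y$ be the revealed approximation to $z\cdot x$. Let $Z$ be the conditional mean of $u\cdot x$ after Step 3. In the state of the given node,
$$|\mathbf E[ZY]|\ge\theta/16,\qquad \mathbf EY^2\le4M^4,\qquad \mathbf EZ^4\le M^4.$$
By Cauchy–Schwarz and Paley–Zygmund, $|Z|\ge c$ on a fraction at least $c$ of the weight, where $c=c(\theta,M)>0$. At most a fraction $c/2$ of the weight lies on descendants with $\mathbf E(u\cdot x)^4>2M^4/c$.

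Consider the remaining descendants with $|Z|\ge c$. Each has $\mathbf Et^4=O(1)$, and its mean differs by at least $c$ from that of its ancestor in $\mathcal S$. For large $H$, (8) shows that it is atypical. There are no tilts in Step 3, so the first atypical nodes have weight at least $ce^{-10}/4$. This contradicts Lemma 11 for large $H$, and proves (6). □

## C Boosting and adversarial label noise

### C.1 Proof of Lemma 7

The argument is a standard one, in the style of [20, 14]. Expectations are over the sample. Let $\hat\eta$ be the least sample error of a halfspace, and let $\epsilon_1=\eta_0\epsilon'/100$.

Maintain a function $F$ with values in $[-1,1]$, initially zero. Put $r=1-yF(x)$ and $q=\min(r/\gamma,1)$. Stop if $\mathbf Eq\le\epsilon_1$. Otherwise run the weak learner with weights proportional to $q$. Advantage can be checked, so repetition makes its failure probability negligible.

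We may assume $\rho\le\gamma$. Let $\phi$ be the better of the weak hypothesis and $-F$. Stop if $\phi$ has advantage less than $\rho$. Otherwise add $\gamma\rho\epsilon_1\phi$ to $F$, clip to $[-1,1]$, and repeat.

Consider the potential $\mathbf E\int_0^{r}\min(\max(s,0)/\gamma,1)\,ds$. It starts at most $1$, and clipping does not increase it. The integrand is $(1/\gamma)$-Lipschitz, so each update lowers the potential by at least $\gamma\rho^2\epsilon_1^2/2$. Thus there are polynomially many rounds.

At termination there are two cases. If $\mathbf Eq\le\epsilon_1$, then $\mathbf E[qr]\le2\epsilon_1$. Otherwise the weak learner failed, so $\hat\eta>\eta_0\mathbf Eq$. Since $-F$ also failed,
$$\mathbf E[qr]=\mathbf Eq-\mathbf E[qyF]\le(1+\gamma)\mathbf Eq\le(1+\gamma)\hat\eta/\eta_0.$$

Threshold $F$ at a uniform point of $[-1+\gamma,1-\gamma]$. This errs on an example with probability at most $qr/(2-2\gamma)$. So the best threshold has sample error at most $(1+3\gamma)\hat\eta/(2\eta_0)+2\epsilon_1$.

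The final hypothesis is a program of size $\mathrm{poly}(1/(\rho\gamma\epsilon_1))$, independently of $m$. By Appendix A.2, a polynomially large sample gives uniform convergence to within $\epsilon_1$. This proves the bound for label noise.

Under malicious noise, with high probability at most an $\eta+\epsilon_1$ fraction of the sample is dirty, so $\hat\eta\le\eta+\epsilon_1$. The error on the clean examples is at most the sample error divided by $1-\eta-\epsilon_1$. The clean examples are independent draws from $\mathcal D$, so uniform convergence applies to them. □

### C.2 Proof of Theorem 3

The weak learner of Section 3.2 requires only that some halfspace have error at most $(1-\gamma')/2$. By Lemma 7, it yields error at most $(1+5\gamma')\mathrm{opt}+\epsilon$, where $\gamma'=\gamma/10$. □

## D Proofs of Lemmas 2 and 3

### D.1 Proof of Lemma 2

Round the coordinates of $u$ toward zero, to a fine inverse-polynomial grid. This changes the desired vector by at most $\Delta/4$, and increases $c$ by at most a factor of $2$. We work with the rounded $u$ and the new $c$.

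Consider the random vector that equals $e_i/u_i$ with probability $u_i^2$, and equals $0$ with the remaining probability. Let $g$ be the average of $k$ independent copies. Then $\mathbf Eg=u$ and $\mathrm{Cov}(g)\preceq I/k$. Moreover, $g$ lies in an explicit set of size $R^{O(k)}$ that does not depend on $u$.

We prove (b) first. Put
$$z=T(u,u,u,\cdot),\qquad \Delta_0=\frac{\Delta}{4\lceil\log_2R\rceil},\qquad k=\left\lceil100\left(\frac a{\Delta_0}+\frac{c^2}{\Delta_0^2}\right)\right\rceil.$$
Let $U$ be any subspace, with dimension $D$ and orthogonal projection $\Pi$. For independent copies $g_1,g_2$ of $g$, let $B=\Pi\,T(g_1,g_2,\cdot,\cdot)$. The covariance bound gives
$$\mathbf E\|B\|_F^2\le c^2+\frac{2a^2}k+\frac{Da^2}{k^2},\qquad \mathbf E|Bu-\Pi z|^2\le\frac{2c^2}k+\frac{a^2}{k^2}.$$
Here we used $\|T(u,\cdot)\|_F\le a$, and the fact that restricting one slot of $T$ to $U$ leaves squared norm at most $Da^2$.

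By Markov's inequality, some choice of $g_1,g_2$ has
$$\|B\|_F^2\le\Delta_0^2(k+D)/4\qquad\text{and}\qquad|Bu-\Pi z|\le\Delta_0.$$
Let $U'$ be spanned by the left singular vectors of $B$ with singular value above $\Delta_0$. Then
$$\dim U'\le(k+D)/4,\qquad \mathrm{dist}(z,U')\le\mathrm{dist}(z,U)+2\Delta_0.$$

Start from the whole space and repeat this $\lceil\log_2R\rceil$ times. We reach a subspace of dimension at most $k+1$ that is within $\Delta/2$ of $z$. It is determined by the chosen vectors $g_1,g_2$.

To form the list, enumerate all these choices. For each resulting subspace of dimension at most $k+1$, include a $\Delta/4$-net of its ball of radius $\|T\|_F$. The log-size is $O(k\log^2R)$.

For (a), let $z=T(u,u,\cdot)$ and $B=\Pi\,T(g,\cdot,\cdot)$. The two expectations are now at most $a^2+Da^2/k$ and $a^2/k$. The same argument applies with $k=1+\lceil100a^2/\Delta_0^2\rceil$. □

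### D.2 Proof of Lemma 3

We first work within one block $V_i$, with a radius $r_0\ge3$.

Let $e\in V_i$ have $|e|\le1$. Let $u$ be its Euclidean projection onto the convex set $\{u\in V_i:\|u\|_4\le r_0\}$. Suppose that $|e-u|\ge1/2$. Then $\|u\|_4=r_0$ and $|u|\le1$. Also $e-u=sz$ for some $s>0$, where
$$z=\kappa_{V_i}(u,u,u,\cdot)+3|u|^2u$$
is the gradient of $\|u\|_4^4/4$ within $V_i$. Since $sr_0^4=(e-u)\cdot u\le1/4$, we have $|z|\ge2r_0^4$.

Furthermore,
$$\kappa(u,u,\cdot,\cdot)=\mathbf E\big[((u\cdot x)^2-|u|^2)\,xx^T\big]-2uu^T.$$
By (1), its Frobenius norm is at most $c=3r_0^2/\sqrt\lambda$. Apply Lemma 2(b) to $\kappa_{V_i}$ with $\Delta=r_0^4/10$. We obtain a list of log-size $\tilde O(1+(a(\nu)+1/\lambda)/r_0^4)$ that contains a vector within $r_0^4/10+3\le|z|/10$ of $z$.

Let $\hat z$ be this vector normalized to unit length. We have $e\cdot z/|z|\ge|e-u|\ge1/2$, so $e\cdot\hat z\ge0.3$. Replacing $e$ by $e-\hat z/4$ therefore lowers $|e|^2$ by more than $1/12$.

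After at most $12$ such replacements, the original vector has been written as $v+u+e'/2$. Here $v$ is determined by the list members used, $\|u\|_4\le r_0$, and $|e'|\le1$. Apply the same procedure to $e'$, and continue for $O(\log R)$ rounds. By (S1), the final remainder has $\|\cdot\|_4$-norm at most $1$. Summing the geometric series, we have approximated the original vector to within $3r_0$ in $\|\cdot\|_4$. The approximation has norm $O(1)$ and is determined by $O(\log R)$ list members.

Finally, let $u\in V$ be any vector with $|u|\le1$, and let $u_i$ be its components in the blocks. Round each $|u_i|$ up to a positive multiple $\rho_i$ of $1/\ell$. Then $\sum_i\rho_i\le2\sqrt\ell$. Enumerate the values $\rho_i$, and approximate each $u_i/\rho_i$ as above with $r_0=r/(6\sqrt\ell)$. By the triangle inequality, the total error is at most $r$. □

## E Proof of Lemma 4

We compute $O(m\log R)$ unit vectors $u$, and check for each whether
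$$\nu((u\cdot x)^2\ge r)\le e^{1-\lambda r}\quad\text{for all }r.\tag{9}$$
We show that if every check passes, then $a:=a(\nu)\le A$. We may assume $a\ge1/\lambda$. Integrating (9) shows that every event $E$ of probability $q$ satisfies
$$\mathbf E[(u\cdot x)^2\mid E]\le(2+\ln(1/q))/\lambda.\tag{10}$$

Choose $i$ with $a_i=a$, and write $W=W_i$ and $D=D_i$. Let $X_0$ be the projection of $x$ onto $W$. Then $\mathbf E|X_0|^2=D$ and $\|\mathbf EX_0^{\otimes4}\|_F^2=\mathbf E\|X_0\|_4^4$. Hence
$$\|\kappa_W\|_F^2\le2\,\mathbf E\|X_0\|_4^4+18D^2.\tag{11}$$
We bound the right side by replacing $X_0$ with successively coarser conditional means.

Put $\Theta=1000La/\lambda$, which is at least $1000LR$. Given $X_j$, let $s\ge1$ be the least power of two with $s\ge|X_j|^2$. Then $s\le\min(4R,\,2|X_j|^2+1)$. Apply Lemma 3 with radius $(\Theta/s)^{1/4}$, which is at least $18\sqrt\ell$ for large $L$. This gives a list of log-size at most $L+\lambda s/500=\tilde O(\sqrt R)$. Let $v$ be its first member with
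$$\|X_j-\sqrt s\,v\|_4^4\le\Theta s.$$
Call $(s,v)$ the *tag*, and let $X_{j+1}=\mathbf E[X_j\mid\text{tag}]$.

The tag is a function of $X_j$. By induction, therefore, $X_{j+1}=\mathbf E[X_0\mid\text{tag}]$ and $\mathbf E|X_j|^2\le D$. By Jensen's inequality and the triangle inequality,
$$\mathbf E\|X_j-X_{j+1}\|_4^4\le16\,\Theta\,\mathbf Es\le48\,\Theta D.\tag{12}$$

Continue for $k=\lceil\log_2(2R)\rceil$ rounds. We check (9) in the direction of every nonzero value of every $X_j$.

In each round, sum over the possible values of $s$ and the members of their lists. Except with probability $O(e^{-L}\log R)\le R^{-10}$, the observed tag has probability at least $e^{-2L-\lambda s/500}$. For such a tag, (10) gives
$$|X_{j+1}|^2\le(2+2L)/\lambda+s/500\le4L/\lambda+|X_j|^2/2.$$
So $|X_k|^2\le9L/\lambda$, except with probability $R^{-9}$. By (1) and (S1),
$$\mathbf E\|X_k\|_4^4\le18LD/\lambda^2+1\le\Theta D.$$

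Combining this with (12) by Minkowski's inequality gives $\mathbf E\|X_0\|_4^4\le48(k+1)^4\Theta D$. Now (2) and (11) yield
$$a^2=O(R^{1/\ell}\,\Theta\log^4R)=a\cdot O(LR^{1/2+1/\ell}\log^4R).$$
Thus $a\le A$, as required. □
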